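# Sharp Low-Degree Thresholds for Counting Communities at Bounded Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sharp low-degree threshold for testing between $\ell$ and $\ell'$ small planted communities in a random graph of any constant average degree $d$. Skeja, Gutiérrez Espinoza, Skerman and Wein located this threshold at signal-to-noise ratio $1/e$ when $d\gg\log^{14}n$. We show that their density hypothesis can be lowered to a constant $d_2\in[e^2,e^5]$, and no further. For $d\ge d_2$ the threshold is exactly $1/e$. For $d<d_2$ it is strictly larger, and polynomials of degree $n^{\Omega(1)}$ fail up to it. We also compute the limiting advantage below the threshold, and find an interval of degrees on which it jumps from a bounded value to infinity. The lower bound combines a latent-variable expansion with a fractional moment of a likelihood ratio on Galton–Watson trees.

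## 1 Introduction

Many sharp computational thresholds are located by a second-moment calculation. For a small community hidden in a random graph, this calculation gives the critical signal-to-noise ratio (SNR) $1/e$. The same constant governs belief propagation [Mon15, HWX18] and low-degree recovery [SW25]. Skeja, Gutiérrez Espinoza, Skerman and Wein [SGSW26] recently showed that it also governs *counting communities*: testing whether a graph contains $\ell$ or $\ell'$ of them.

Their lower bound holds at every edge density, but their upper bound needs average degree $\omega(\log^{14}n)$. There is a reason to expect a change in sparser graphs. Trees have equal expected counts under the two hypotheses, so a test must use cycles. At bounded degree there are only $O(1)$ cycles of each length, and the second moment may be dominated by neighborhoods that never occur around them.

This raises two questions. Down to what density is $1/e$ the threshold, and what replaces it below that density? We answer both.

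### 1.1 Main contributions

In the *$\ell$-planted dense subgraph model*, each vertex $i\in[n]$ independently gets a label $\Theta_i$. It takes each value in $[\ell]$ with probability $\rho/\ell$, and is $0$ otherwise. For $e=\{i,j\}$ put $A_e=\mathbf 1\{\Theta_i=\Theta_j\ne0\}$. Given $\Theta$, the edges $Y_e\sim\mathrm{Ber}(p+\ell\delta A_e)$ are independent.

Fix distinct positive integers $\ell,\ell'$, and let $\mathbb Q$ and $\mathbb P$ be the models with $\ell$ and $\ell'$ communities. Write $\Delta=\ell'-\ell$ and $\Lambda=\max\{\ell,\ell'\}$, and assume $p+\Lambda\delta<1$. A polynomial *strongly separates* $\mathbb P$ and $\mathbb Q$ if both its standard deviations are $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$. This is impossible at degree $D$ when
$$\mathsf{Adv}_{\le D}:=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{\sqrt{\mathbb E_{\mathbb Q}f^2}}$$
is bounded [SGSW26, Lemma 2.2]. Unless stated otherwise, we assume
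$$n^{-1/2}\le\rho=o(1),\qquad np\to d\in(0,\infty),\qquad n\rho\delta\to a\in(0,\infty).\tag{1.1}$$
Thus $d$ is the background degree and $a$ is the extra degree of a planted vertex. With $\lambda=\delta/\sqrt{p(1-p)}$, the threshold $\lambda=(\rho\sqrt{en})^{-1}$ of [SGSW26, Theorem 4.2] reads $a^2/d=1/e$.

#### 1.1.1 Results

Consider a random tree in which every vertex has $\mathrm{Poi}(d)$ blue children, and every red vertex also has $\mathrm{Poi}(a)$ red children. Let $\mu_0$ and $\mu_1$ be the laws of the uncolored tree when the root is blue and red, respectively. Define
$$a_c(d):=\sup\{a:\mu_1\ll\mu_0\}.$$

**Theorem 1.1 (Strong testing).** *Assume (1.1).*

1. *(Lower bound). If $a<a_c(d)$, there is $c=c(a,d)>0$ such that $\mathsf{Adv}_{\le n^c}=O(1)$.*
2. *(Upper bound). If $a>a_c(d)$, then for any $D\to\infty$ some polynomial of degree at most $D$ strongly separates $\mathbb P$ and $\mathbb Q$.*

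**Theorem 1.2 (Location of the threshold).** *There are constants $d_1\in[4/3,e)$ and $d_2\in[e^2,e^5]$ such that*
$$\begin{aligned}
a_c(d)&=1&&\text{for }d\le d_1,\\
a_c(d)&>\max\{1,\sqrt{d/e}\}&&\text{for }d_1<d<d_2,\\
a_c(d)&=\sqrt{d/e}&&\text{for }d\ge d_2.
\end{aligned}$$

So $1/e$ has no finite-degree correction once $d\ge d_2$. For $d\le d_1$ the threshold is instead the point where the communities acquire giant components. We obtain the exact density hypothesis for the upper bound of [SGSW26].

**Corollary 1.3.** *Let $n^{-1/2}\le\rho=o(1)$, $p\le1/2$, $np\to d\in(0,\infty]$, and $\lambda=(1+\varepsilon)(\rho\sqrt{en})^{-1}$ for a constant $\varepsilon>0$. If $d\ge d_2$, strong separation is possible at any degree $D\to\infty$. If $d<d_2$ and $\varepsilon$ is small enough in terms of $d$, it is impossible at degree $n^c$ for some $c>0$.*

The likelihood ratio $L_t$ of $\mu_1$ to $\mu_0$ on the first $t$ generations satisfies
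$$L_0=1,\qquad L_{t+1}=e^{-a}\prod_i\bigl(1+W_t^{(i)}\bigr),\qquad W_t:=\tfrac adL_t,\tag{1.2}$$
where $i$ runs over the children of the root. Under $\mu_0$ it is a nonnegative martingale. Let $L$ be its limit, let $W=aL/d$, and let $\Pi_m$ be a product of $m$ independent copies of $W$.

**Theorem 1.4 (Weak testing).** *Assume (1.1), $a<a_c(d)$, $D\to\infty$ and $D\le n^c$. Then*
$$\mathsf{Adv}^2_{\le D}\to\exp\bigl(\Delta^2\Psi(a)\bigr),\qquad\Psi(a):=\sum_{m\ge3}\frac{d^m}{2m}\,\mathbb E\frac{\Pi_m^2}{1+\ell\,\Pi_m}.$$
*As $a\uparrow a_c(d)$, $\Psi(a)$ stays bounded if $d_1<d<d_2$, and tends to infinity otherwise.*

We have not optimized $c$ or the intervals containing $d_1$ and $d_2$. We do not treat recovery or the critical point $a=a_c(d)$.

#### 1.1.2 Framework and proof ideas

The certificate of [SGSW26] uses Fourier coefficients of $f$ conditioned on all the vertices involved being unplanted. Its norm diverges when $a^2/d>1/e$. But $\mathbb Q$ is itself planted, so $\mathbb E_{\mathbb Q}f^2$ also controls coefficients on planted vertices. We use both kinds, in three steps.

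First, we represent the coefficients around a subgraph by one function $\Phi$ of independent random trees. Unplanted coefficients give its norm under $\mu_0$, and planted ones give its norm under $\mu_1$. Second, knowing both norms lets us bound $\mathbb E_{\mu_1}\Phi$ using only $\mathbb EL^\kappa$, for some $\kappa<2$. Third, the tree representation omits terms in which planted branches collide. The same inequality bounds these terms by a vanishing multiple of the total norm.

### 1.2 Related Work

**Planted-vs-planted testing.** Counting communities was introduced in [RSWY23]; see [CGGV25] for another approach to such problems. The closest work is [SGSW26], which gives the threshold for $d\gg\log^{14}n$ and the order of magnitude of the weak-testing scale. Identity (3.2) below restates its certificate, which builds on the latent-variable method of [SW25].

**Planted dense subgraph.** Montanari [Mon15] obtained $1/e$ for local algorithms in the limit of small communities and large degree. Hajek, Wu and Xu [HWX18] obtained it for belief propagation when the ratio of edge probabilities is bounded, which forces the degree to diverge. The case $\kappa=2$ of (2.2) is the analogue of their moment recursion. Recent comparisons of low-degree polynomials with message passing [Li26, FJSW26] concern Gaussian estimation.

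**Beyond the second moment.** Divergent low-degree second moments are usually repaired by conditioning the planted law, as in [DMW25]. Here the unconditioned advantage is bounded. Fractional moments are classical for branching martingales [Big77]. Equations of the form $he^{-h}=F$, and the question of which branch solves them, appear in parking on random trees [GP19]. Poisson cycle counts were used for testing block models in [MNS15].

### 1.3 Organization

Section 2 analyzes the tree and proves Theorem 1.2. Section 3 develops the lower-bound framework. Section 4 proves the strong and weak testing results. Three technical lemmas are proved in Appendix A.

## 2 The Threshold on the Tree

Expectations of tree variables are under $\mu_0$ unless indicated otherwise. The subtrees at the children of the root form a Poisson process, with intensity $d\mu_0$ under $\mu_0$ and $d\mu_0+a\mu_1$ under $\mu_1$. This gives (1.2), and hence
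$$\mathbb EL_{t+1}^\kappa=\exp\bigl(-\kappa a+d\,\mathbb E[(1+W_t)^\kappa-1]\bigr).\tag{2.1}$$
The same identity holds for $L$ and $W$. By induction, the law and moments of $L_t$ are continuous in $(a,d)$.

### 2.1 A fractional-moment criterion

For $\kappa\ge1$, set
$$h_t(\kappa):=d\,\mathbb EW_t^\kappa,\qquad h(\kappa)=h(\kappa;a,d):=\lim_th_t(\kappa).$$
The limit is increasing, so $h$ is convex in $\kappa$ and lower semicontinuous in $(\kappa,a,d)$. Recall that $\mu_1\ll\mu_0$ exactly when $\mathbb EL=1$. In that case $h(\kappa)=d\,\mathbb EW^\kappa$, by Fatou and Jensen.

With $\psi_\kappa(w):=(1+w)^\kappa-1-w^\kappa$, equation (2.1) becomes
$$h_{t+1}=F_te^{h_t},\qquad F_t(\kappa):=a^\kappa d^{1-\kappa}\exp\bigl(-\kappa a+d\,\mathbb E\psi_\kappa(W_t)\bigr).\tag{2.2}$$
Since $h_t(1)=a$ and $F_t(2)=h_0(2)=a^2/d$,
$$h(1)=a,\qquad h(2)\ \begin{cases}<1&\text{if }a^2/d<1/e,\\=1&\text{if }a^2/d=1/e,\\=\infty&\text{if }a^2/d>1/e.\end{cases}\tag{2.3}$$

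**Lemma 2.1 (Stability).** *For $z<1$, the set $\{h<z\}$ is relatively open in $[1,2]\times(0,\infty)^2$.*

*Proof.* At a point where $h<z$, we have $F_t\to he^{-h}<ze^{-z}$. Choose $T$ with $F_T<ze^{-z}$. This inequality and $h_T<z$ persist in a neighborhood. For $\kappa\in[1,2]$ the function $\psi_\kappa$ is concave, so $F_t$ is nonincreasing in $t$. By induction, $h_{t+1}\le F_Te^z<z$ for all $t\ge T$ in that neighborhood. ∎

**Lemma 2.2 (Comparison).** *For $\kappa\in[1,2]$, $\mathbb EL_t^\kappa$ is nondecreasing in $a$ and nonincreasing in $d$. If instead $a^2/d$ is held fixed, it is nondecreasing in $d$.*

The proof is in Appendix A.1. In particular,
$$h(\kappa;a,d)\le(a/a')^\kappa\,h(\kappa;a',d)\qquad\text{for }a\le a',\ \kappa\in[1,2].\tag{2.4}$$

We will use Landau's theorem [Wid41, Ch. II, Theorem 5b]: if a random variable $X$ is bounded below and $\kappa_*=\sup\{\kappa:\mathbb Ee^{\kappa X}<\infty\}$ is finite, then $\mathbb Ee^{\kappa X}$ has no holomorphic extension to a neighborhood of $\kappa_*$.

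**Lemma 2.3.** *If $\mu_1\ll\mu_0$, then $h(\kappa)\le1$ for some $\kappa\in[1,2]$.*

*Proof.* Note that $W\ge ae^{-a}/d$. Extend $h(\kappa)=d\,\mathbb EW^\kappa$ to complex $\kappa$ where it converges. Define $F$ as in (2.2), with $W$ in place of $W_t$. Since $\psi_\kappa(w)=\kappa\int_w^{1+w}s^{\kappa-1}\,\mathrm ds-1$, we have $|\psi_\kappa(W)|=O(1+W)$ locally uniformly on $\operatorname{Re}\kappa<2$. Thus $F$ is holomorphic there.

Let $\kappa_*=\sup\{\kappa\le2:h(\kappa)<\infty\}\ge1$. By (2.1),
$$h(\kappa)e^{-h(\kappa)}=F(\kappa)\qquad(\kappa<\kappa_*).\tag{2.5}$$
As $\kappa\uparrow\kappa_*$, we have $h(\kappa)\to h(\kappa_*)$. This limit is finite. That is clear if $\kappa_*=1$. Otherwise it follows from (2.5), since $\psi_\kappa\ge0$ keeps $F$ bounded away from zero on $[1,2]$.

If $\kappa_*=2$, then (2.3) gives $h(2)\le1$. If $\kappa_*<2$ and $h(\kappa_*)\ne1$, the map $u\mapsto ue^{-u}$ is locally invertible at $h(\kappa_*)$. Then (2.5) extends $h$ holomorphically through $\kappa_*$, contradicting Landau's theorem. So $h(\kappa_*)=1$. ∎

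**Proposition 2.4.** *We have $a<a_c(d)$ if and only if $h(\kappa)<1$ for some $\kappa\in[1,2]$. In that case one can take $\kappa\in(1,2)$, and $\mu_1\ll\mu_0$.*

*Proof.* Suppose $h(\kappa)<1$. By Lemma 2.1 we may take $\kappa\in(1,2)$, and the inequality persists for slightly larger $a$. For all these values $L_t$ is uniformly integrable, so $\mu_1\ll\mu_0$. Hence $a<a_c(d)$. Conversely, if $a<a_c(d)$, then $\mu_1\ll\mu_0$ at some $a'>a$. Apply Lemma 2.3 at $a'$, and then (2.4). ∎

### 2.2 The three regimes

*Proof of Theorem 1.2.* Proposition 2.4, (2.3) and $h\ge h_0=a^{2-\kappa}(a^2/d)^{\kappa-1}$ give
$$\max\{1,\sqrt{d/e}\}\le a_c(d)\le\max\{1,\sqrt d\}.$$

On the curve $a=\sqrt{d/e}$, we have $h_t(\kappa)=e^{-\kappa/2}d^{1-\kappa/2}\,\mathbb EL_t^\kappa$. For $\kappa\in[1,2]$ this is nondecreasing in $d$ by Lemma 2.2. With Lemma 2.1, it follows that $\{d:a_c(d)>\sqrt{d/e}\}$ is an interval $(0,d_2)$.

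To bound $d_2$ from below, insert $(1+w)^\kappa\le1+\kappa w+\binom\kappa2w^2$ and $h_t(2)\le1$ into (2.1). This gives
$$h(\kappa)\le\exp\bigl((2-\kappa)(\log d-\kappa)/2\bigr),$$
which is below $1$ for some $\kappa\in(1,2)$ if $d<e^2$. So $d_2\ge e^2$.

At $d=e^5$ on this curve, $h_0(3)=e^{-4}$ and
$$h_{t+1}(3)=e^{-4}\exp\bigl(3h_t(2)+h_t(3)\bigr)\le e^{h_t(3)-1}.$$
Hence $h(3)\le1=h(2)$. Convexity gives $h\ge1$ on $[1,2]$, so $d_2\le e^5$.

On the line $a=1$, the quantity $h_t(\kappa)=d^{1-\kappa}\mathbb EL_t^\kappa$ is nonincreasing in $d$. Hence $\{d:a_c(d)>1\}$ is an interval $(d_1,\infty)$. It contains $e$, because $e<d_2$. Finally, $\log h_1(\kappa)$ is convex and vanishes at $\kappa=1$, where its derivative is
$$(1+d)\log(1+1/d)-1-\log d.$$
This is positive at $d=4/3$, so $d_1\ge4/3$. ∎

## 3 A Low-Degree Framework Based on Fractional Moments

Throughout this section, assume (1.1) and $a<a_c(d)$. All trees in this section have parameters
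$$a_n:=n\rho\delta,\qquad d_n:=n(1-\rho)p.$$
By Proposition 2.4 and Lemma 2.1, there are $\kappa\in(1,2)$ and $z<1$, depending only on $(a,d)$, with $h(\kappa;a_n,d_n)\le z$ for large $n$. Set $c=(2-\kappa)/10$ and $\xi=(\ell\delta)^\kappa p^{1-\kappa}$, and let $1\le D\le n^c$. Since $\xi=O(n^{\kappa/2-1})$, for large $n$ we have
$$p\le\ell\delta\le\xi,\qquad D^4\xi=o(1).$$
Fix a multilinear $f=\sum_{|\beta|\le D}\hat f_\beta(Y-p)^\beta$. All error terms below are uniform in $f$.

### 3.1 Notation

Graphs are edge sets on $[n]$. We write $V(\alpha)$ for the set of non-isolated vertices, and $r(\alpha)=|\alpha|-|V(\alpha)|+\#\{\text{components}\}$ for the cycle rank.

A *state* is a graph $\alpha$ with a labeling $\theta:V(\alpha)\to\{0,\dots,\ell\}$. Its coefficient and weight are
$$g(\alpha,\theta):=\mathbb E_{\mathbb Q}[\partial_\alpha f\mid\Theta_{V(\alpha)}=\theta],\qquad\omega(\alpha,\theta):=\mathbb Q(\Theta_{V(\alpha)}=\theta)\prod_{e\in\alpha}(\ell\delta)^{A_e}p^{1-A_e}.$$
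Here $\partial_\alpha$ differentiates once in each $Y_e$ with $e\in\alpha$. Functions on states have the norm $\|g\|^2=\sum_s\omega(s)g(s)^2$.

An *extension* of $(\alpha,\theta)$ is a graph $\zeta$, edge-disjoint from $\alpha$, each of whose components meets $V(\alpha)$ in a nonempty set of vertices with a common nonzero label. Giving that label to the new vertices of the component yields a state $(\alpha\cup\zeta,\theta^\zeta)$. Its weight is $\omega(\alpha,\theta)w(\zeta)$, where
$$w(\zeta):=(\ell\delta)^{|\zeta|}(\rho/\ell)^{|V(\zeta)\setminus V(\alpha)|}.$$
The empty extension is allowed. In a *forest extension* $\tau$, each component is a tree with exactly one vertex in $V(\alpha)$, so $w(\tau)=(a_n/n)^{|\tau|}$. Define
$$G(\alpha,\theta):=\sum_{\text{forest extensions }\tau}(a_n/n)^{|\tau|}\,g(\alpha\cup\tau,0).$$
Both $g$ and $G$ vanish on states with more than $D$ edges.

**Lemma 3.1.** *We have $\|g\|^2\le(1+o(1))\,\mathbb E_{\mathbb Q}f^2$, and*
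$$g(\alpha,\theta)=\sum_{\text{extensions }\zeta}w(\zeta)\,g(\alpha\cup\zeta,0),\tag{3.1}$$
$$\mathbb E_{\mathbb P}f=\sum_\alpha b(\alpha)\,g(\alpha,0),\qquad b(\alpha):=\delta^{|\alpha|}\rho^{|V(\alpha)|}\prod_i\bigl(\ell'^{\,r(\alpha_i)}-\ell^{\,r(\alpha_i)}\bigr),\tag{3.2}$$
*where the $\alpha_i$ are the components of $\alpha$.*

*Proof.* Put $p_e=p+\ell\delta A_e$. Parseval's identity, given $\Theta$, reads
$$\mathbb E_{\mathbb Q}[f^2\mid\Theta]=\sum_\alpha\mathbb E_{\mathbb Q}[\partial_\alpha f\mid\Theta]^2\prod_{e\in\alpha}p_e(1-p_e).$$
Apply Jensen's inequality given $\Theta_{V(\alpha)}$ to each term. This yields $\mathbb E_{\mathbb Q}f^2\ge(1-p-\ell\delta)^D\|g\|^2$, and the prefactor tends to $1$.

Next let $q_\sigma=\mathbb E_{\mathbb Q}(Y-p)^\sigma=\delta^{|\sigma|}\rho^{|V(\sigma)|}\ell^{r(\sigma)}$. We have
$$g(\alpha,\theta)=\sum_{\sigma:\,\sigma\cap\alpha=\varnothing}\hat f_{\alpha\cup\sigma}(\ell\delta)^{|\sigma|}\,\mathbb Q(A_e=1\ \forall e\in\sigma\mid\Theta_{V(\alpha)}=\theta).$$
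In particular, $g(\alpha,0)=\sum\hat f_{\alpha\cup\sigma}q_\sigma$, summed over $\sigma$ vertex-disjoint from $\alpha$. For general $\theta$, let $\zeta$ be the union of the components of $\sigma$ that meet $V(\alpha)$. The coefficient of $\hat f_{\alpha\cup\sigma}$ is $w(\zeta)q_{\sigma\setminus\zeta}$ if $\zeta$ is an extension, and zero otherwise. This proves (3.1).

Finally, $\mathbb E_{\mathbb P}(Y-p)^\beta=\prod_i(q_{\beta_i}+b(\beta_i))$, over the components $\beta_i$ of $\beta$. Expanding the product proves (3.2). ∎

### 3.2 Representation on trees

Give each non-root vertex of a random tree an independent uniform *mark* in $[n]$. This does not change the likelihood ratios $L_t$.

Fix a state $(\beta,\theta)$ and a set $R\subseteq V(\beta)$. For a labeling $\theta'$ that agrees with $\theta$ outside $R$, we use the following notation.

- $\mathbb E_{\theta'}$ is expectation over independent marked trees $(T_v)_{v\in R}$, where $T_v\sim\mu_1$ if $\theta'_v\ne0$ and $T_v\sim\mu_0$ otherwise.
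- $\mathcal T(\theta')$ is the set of states obtained from $(\beta,\theta')$ by hanging disjoint, possibly trivial, trees of new vertices on the vertices of $R$. Each new vertex receives either label $0$ or the label of its parent.

**Lemma 3.2 (Tree representation).** *There is one function $\Phi$ of the first $D$ generations of $(T_v)_{v\in R}$ such that, for every such $\theta'$,*
$$\mathbb E_{\theta'}\Phi=G(\beta,\theta'),\qquad\omega(\beta,\theta')\,\mathbb E_{\theta'}\Phi^2=\sum_{s\in\mathcal T(\theta')}\omega(s)G(s)^2.$$

The proof is in Appendix A.2. Write $L_R=\prod_{v\in R}L_D(T_v)$. For $u,v,y>0$ we have $u+vy\ge u^{\kappa-1}(vy)^{2-\kappa}$. Therefore
$$\mathbb E\frac{v^2L_R^2}{u+vL_R}\le v^\kappa u^{1-\kappa}\,(\mathbb EL_D^\kappa)^{|R|}.\tag{3.3}$$

### 3.3 Excluding collisions

Call $\eta$ a *core over* a vertex set $V$ if every component of $\eta$ meets $V$ and every vertex of $R(\eta):=V(\eta)\setminus V$ has degree at least two. Its *excess* is $j=|\eta|-|R(\eta)|$. Summing degrees shows that at most $2j$ edge-ends of $\eta$ lie in $V$. In particular, $j\ge1$ if $\eta\ne\varnothing$.

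**Lemma 3.3.** *Summing over cores $\eta$ over $V$ with excess $j$ and $|V\cup V(\eta)|\le2D$,*
$$\sum_\eta(z/n)^{|R(\eta)|}\le\Bigl(\frac{4D^2}{1-z}\Bigr)^j.$$

*Proof.* Declare $V$ visited. While edges remain, start at a visited vertex with an unused edge, and walk along unused edges until reaching a visited vertex. The degree condition ensures that the walk does not get stuck. Each walk has one more edge than it has new vertices, so there are $j$ walks. There are at most $(2D)^2n^s$ choices for a walk with $s$ new vertices. Sum over $s\ge0$ for each walk. ∎

**Lemma 3.4.** $\|G\|\le(1+o(1))\|g\|$.

*Proof.* Repeatedly delete the leaves of an extension that lie outside $V(\alpha)$. This writes it uniquely as $\eta\cup\tau$, where $\eta$ is an extension that is a core over $V(\alpha)$, and $\tau$ is a forest extension of $(\alpha\cup\eta,\theta^\eta)$. Every such pair arises. By (3.1),
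$$g=G+\sum_{j\ge1}G_j,\qquad G_j(\alpha,\theta):=\sum_{\eta\text{ of excess }j}w(\eta)\,G(\alpha\cup\eta,\theta^\eta).\tag{3.4}$$

*Step 1: One term.* Put $\beta=\alpha\cup\eta$ and $R=R(\eta)$. Let $\theta^0$ extend $\theta$ by zero on $R$. Since $\ell\delta\ge p$,
$$v:=\omega(\beta,\theta^\eta)=\omega(\alpha,\theta)\Bigl(\frac{a_n}n\Bigr)^{|R|}(\ell\delta)^j,\qquad u:=\omega(\beta,\theta^0)\ge\omega(\alpha,\theta)\Bigl(\frac{d_n}n\Bigr)^{|R|}p^j.$$
Take $\Phi$ from Lemma 3.2. Then $G(\beta,\theta^\eta)=\mathbb E[L_R\Phi]$, and
$$\mathcal E(\alpha,\theta,\eta):=\mathbb E[(u+vL_R)\Phi^2]=\sum_{s\in\mathcal T(\theta^0)}\omega(s)G(s)^2+\sum_{s\in\mathcal T(\theta^\eta)}\omega(s)G(s)^2.$$
Cauchy–Schwarz, (3.3) and $a_n^\kappa d_n^{1-\kappa}\mathbb EL_D^\kappa\le z$ give
$$\omega(\alpha,\theta)\,w(\eta)^2G(\beta,\theta^\eta)^2\le(z/n)^{|R|}\xi^j\,\mathcal E(\alpha,\theta,\eta).$$

*Step 2: Summing.* By Cauchy–Schwarz over $\eta$ and Lemma 3.3,
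$$\|G_j\|^2\le\Bigl(\frac{4D^2\xi}{1-z}\Bigr)^j\sum_{\alpha,\theta}\ \sum_{\eta\text{ of excess }j}\mathcal E(\alpha,\theta,\eta).$$
We claim that a state $s$ with at most $D$ edges occurs at most $2(2D)^{2j}$ times on the right. Given an occurrence, flag the edge-ends of $\eta$ that lie in $V(\alpha)$. There are between $1$ and $2j$ flags, so there are at most $(2D)^{2j}$ possible sets of flags in $s$.

The flags determine $(\alpha,\theta,\eta)$. The vertices outside $V(\alpha)$ are those reachable from an unflagged end of a flagged edge without using flagged edges. The graph $\alpha$ consists of the unflagged edges avoiding these vertices, and $\theta$ is the restriction of the labeling of $s$. Pruning leaves outside $V(\alpha)$ from the remaining edges gives $\eta$. Each triple counts $s$ at most twice, which proves the claim.

Hence $\|G_j\|^2\le2\bigl(16D^4\xi/(1-z)\bigr)^j\|G\|^2$. Since $D^4\xi=o(1)$, equation (3.4) gives $\|g-G\|\le o(1)\|G\|$. ∎

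### 3.4 Putting it all together

**Proposition 3.5.** *Let $\Pi_{m,n}$ be a product of $m$ independent copies of $W_D$, with parameters $(a_n,d_n)$. Then*
$$\mathsf{Adv}_{\le D}^2\le(1+o(1))\exp\Bigl(\Delta^2\sum_{m\ge3}\frac{d_n^m}{2m}\,\mathbb E\frac{\Pi_{m,n}^2}{1+\ell\,\Pi_{m,n}}\Bigr).$$

*Proof.* In (3.2), $b(\alpha)=0$ if $\alpha$ has a tree component. Otherwise $\alpha$ is its 2-core $\eta$ together with a hanging forest $\tau$, and $b(\alpha)=b(\eta)(a_n/n)^{|\tau|}$. Thus
$$\mathbb E_{\mathbb P}f=\sum_\eta b(\eta)\,G(\eta,1),$$
where $\eta$ ranges over graphs with at most $D$ edges and minimum degree at least two, including $\varnothing$.

Let $\eta_i$ be the components of $\eta$. Apply Lemma 3.2 with $R=V(\eta)$, and sum over the labelings $\theta'$ that are constant on each component. With $u_i=\omega(\eta_i,0)$ and $v_i=\omega(\eta_i,1)$, we get
$$\mathcal E(\eta):=\mathbb E\Bigl[\Phi^2\prod_i\bigl(u_i+\ell v_iL_{V(\eta_i)}\bigr)\Bigr]=\sum_{\theta'}\sum_{s\in\mathcal T(\theta')}\omega(s)G(s)^2.$$
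A state determines its labeled 2-core, so $\sum_\eta\mathcal E(\eta)\le\|G\|^2$. By Cauchy–Schwarz,
$$b(\eta)^2G(\eta,1)^2\le\mathcal E(\eta)\prod_iB(\eta_i),\qquad B(\eta_i):=b(\eta_i)^2\,\mathbb E\frac{L_{V(\eta_i)}^2}{u_i+\ell v_iL_{V(\eta_i)}}.$$
A second application, over $\eta$, gives
$$(\mathbb E_{\mathbb P}f)^2\le\|G\|^2\exp\Bigl(\sum_{\eta\ne\varnothing\text{ connected}}B(\eta)\Bigr).$$

There are at most $n^m/(2m)$ cycles of length $m$. Each has
$$B=\Delta^2\Bigl(\frac{d_n}{n}\Bigr)^m\,\mathbb E\frac{\Pi_{m,n}^2}{1+\ell\,\Pi_{m,n}}.$$
Any other connected $\eta$ is a cycle together with a core over its vertex set, of excess $j=|\eta|-|V(\eta)|\ge1$. Here $|b(\eta)|\le\Lambda^{j+1}\omega(\eta,1)$, so (3.3) gives $B(\eta)\le\Lambda^{2j+2}(z/n)^{|V(\eta)|}\xi^j$. By Lemma 3.3, these graphs contribute at most
$$\Lambda^2\sum_{m\ge3}\frac{z^m}{2m}\sum_{j\ge1}\Bigl(\frac{4\Lambda^2D^2\xi}{1-z}\Bigr)^j=o(1).$$
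Lemmas 3.1 and 3.4 give $\|G\|^2\le(1+o(1))\mathbb E_{\mathbb Q}f^2$, which completes the proof. ∎

## 4 Planted Dense Subgraph Model

### 4.1 Strong Testing

#### 4.1.1 Lower Bound

*Proof of Theorem 1.1(1).* Since $y^2/(1+\ell y)\le y^\kappa$, the $m$th summand in Proposition 3.5 is at most $z^m/(2m)$. Hence $\mathsf{Adv}^2_{\le n^c}\le(1+o(1))(1-z)^{-\Delta^2/2}$. ∎

#### 4.1.2 Upper Bound

Trees now have parameters $(a,d)$ again. View a sequence $(T_1,\dots,T_m)$ as an $m$-cycle with $T_i$ hanging from its $i$th vertex. On these graphs, define the measure
$$\nu_\ell:=\sum_{m\ge3}\frac1{2m}\bigl(d^m\mu_0^{\otimes m}+\ell a^m\mu_1^{\otimes m}\bigr).$$
Let $N_U$ count the injective homomorphisms of a fixed graph $U$. Let $\mathcal A$ be the linear span of the $N_U$ with $U$ connected and unicyclic. Each $\phi\in\mathcal A$ can be evaluated on a cycle with hanging trees, and also gives a polynomial $\phi(Y)$ of bounded degree.

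**Lemma 4.1 (Poisson limit).** *In the $\ell$-planted model, the joint moments of $(\phi(Y))_{\phi\in\mathcal A}$ converge to those of the sums of $\phi$ over a Poisson process of intensity $\nu_\ell$. In particular, $\mathbb E\phi(Y)\to\int\phi\,\mathrm d\nu_\ell$ and $\operatorname{Var}\phi(Y)\to\int\phi^2\,\mathrm d\nu_\ell$.*

*Proof.* Let $U_1,\dots,U_k$ be connected and unicyclic. On any graph, $\prod_iN_{U_i}=\sum_UN_U$, summed over all ways of gluing the $U_i$ along vertices, with repeated edges merged. Write $j(\sigma)=|\sigma|-|V(\sigma)|$. Expanding $\prod_{e\in U}(p+\ell\delta A_e)$ gives
$$\mathbb EN_U(Y)=(1+o(1))\sum_{\sigma\subseteq U}d^{|U|-|\sigma|}a^{|\sigma|}\ell^{r(\sigma)}\,n^{-j(U)}\rho^{-j(\sigma)}.$$
Since $U$ has no tree component, $j(\sigma)\le j(U)$. So the sum is $O((n\rho)^{-j(U)})$, and it vanishes in the limit unless every component of $U$ is unicyclic.

In that case only the $\sigma$ without tree components survive, and the limit factors over the components of $U$. For connected $U$ it equals
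$$d^{|U|}+\ell\sum_\sigma d^{|U|-|\sigma|}a^{|\sigma|},$$
where $\sigma$ ranges over connected subgraphs containing the cycle. This is $\int N_U\,\mathrm d\nu_\ell$: the cycle embeds in $2m$ ways, and each tree edge contributes $a$ or $d$ according to the color of its child endpoint.

Grouping the gluings by their components gives
$$\mathbb E\prod_iN_{U_i}(Y)\to\sum_{\text{partitions }\pi\text{ of }[k]}\ \prod_{J\in\pi}\int\prod_{i\in J}N_{U_i}\,\mathrm d\nu_\ell.$$
This is the moment formula for Poisson sums. ∎

**Lemma 4.2.** *The root-preserving embedding counts $N_\tau$ of finite rooted trees span a dense subspace of $L^2(\mu_0+\mu_1)$.*

The proof is in Appendix A.3.

*Proof of Theorem 1.1(2).* Since $a>a_c(d)$, there is an event $E$ with $\mu_0(E)=0$ and $s:=\mu_1(E)>0$. Fix $m\ge3$. Approximating $\mathbf 1_E/s$ by Lemma 4.2 gives a combination $u$ of tree counts with
$$\mathbb E_{\mu_0}u^2\le d^{-m},\qquad\mathbb E_{\mu_1}u\ge1/2,\qquad\mathbb E_{\mu_1}u^2\le2/s.$$
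Let $\phi=\sum_iu(T_i)$ on $m$-cycles, and $\phi=0$ on other cycles. If $U$ is an $m$-cycle with $\tau$ attached at one vertex, then $N_U=2\sum_iN_\tau(T_i)$. So $\phi\in\mathcal A$.

By Lemma 4.1, the limiting gap between the two means of $\phi(Y)$ is at least $a^m/4$. Both limiting variances are at most $\frac m2(1+2\Lambda a^m/s)$. Since $a>a_c(d)\ge1$, the ratio of squared gap to variance tends to infinity with $m$. Let $m$ grow slowly enough with $n$ that the limits apply and the degree stays at most $D$. ∎

*Proof of Corollary 1.3.* For $d<\infty$, apply Theorems 1.1 and 1.2 with $a=(1+\varepsilon)\sqrt{d/e}$.

For $d=\infty$ we use signed unicyclic counts, as in [SGSW26], but of fixed size $v\ge3$. Put $\chi_e=(Y_e-p)/\sqrt{p(1-p)}$. Let $f=\sum_\alpha\chi^\alpha$, summed over the $M$ connected unicyclic graphs with $v$ vertices in $[n]$. Under $\mathbb Q$,
$$\mathbb E[\chi_e\mid\Theta]=\ell\lambda A_e,\qquad\mathbb E[\chi_e^2\mid\Theta]=1+\gamma A_e,\qquad\gamma:=\frac{\ell\delta(1-2p)}{p(1-p)}.$$
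Note that $0\le\rho\gamma=O((np)^{-1/2})=o(1)$.

Vertex-disjoint pairs $\alpha,\beta$ have zero covariance. For the other pairs, $U=\alpha\cup\beta$ is connected and the covariance is at most $\mathbb E\chi^\alpha\chi^\beta$. Expand this over the set $\sigma$ of edges carrying a factor $A_e$, so that $\alpha\triangle\beta\subseteq\sigma\subseteq U$. Since $|\alpha\triangle\beta|=2|U|-2v$, each isomorphism type of $(\alpha,\beta,\sigma)$ contributes
$$O\bigl(n^{v-j(U)}\rho^{-j(\sigma)}(\rho\gamma)^{|\sigma|-|\alpha\triangle\beta|}\bigr).$$
This is $o(n^v)$ unless $j(U)=j(\sigma)=0$ and $\sigma=\alpha\triangle\beta$. In that case $\alpha$ and $\beta$ share their cycle, so $\sigma$ is a forest with $j(\sigma)=0$, and hence $\alpha=\beta$. Thus $\operatorname{Var}f\le(1+o(1))M$, and the same holds under $\mathbb P$.

The gap between the means is $|\Delta|M(\lambda\rho)^v$. Every tree extends to a unicyclic graph, and each of those has at most $v$ spanning trees, so $M\ge\binom nvv^{v-3}$ by Cayley's formula. The limiting ratio of squared gap to variance is therefore at least $(1+\varepsilon)^{2v}e^{-v}v^{v-3}/v!$. This diverges with $v$. Let $v$ grow slowly. ∎

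### 4.2 Weak Testing

*Proof of Theorem 1.4.*

**Step 1: The advantage is at most the stated limit.** The summands in Proposition 3.5 are dominated by $z^m/(2m)$, and $L_D$ has bounded $\kappa$th moment. So it suffices to show that $L_D$, with parameters $(a_n,d_n)$, converges in law to $L$.

For $T\le D$, the martingale property gives
$$\mathbb E\bigl[L_D^\kappa-L_T^\kappa-\kappa L_T^{\kappa-1}(L_D-L_T)\bigr]=\mathbb EL_D^\kappa-\mathbb EL_T^\kappa.$$
By Lemma 2.1, $\limsup_nh(\kappa;a_n,d_n)\le h(\kappa;a,d)$. So the right side tends to zero as $n\to\infty$ and then $T\to\infty$. By strict convexity and tightness, $L_D-L_T\to0$ in probability in the same double limit. The claim follows because the law of $L_T$ is continuous in $(a,d)$.

**Step 2: The limit is attained.** Since $\mu_1\ll\mu_0$,
$$\vartheta:=\frac{\mathrm d\nu_{\ell'}}{\mathrm d\nu_\ell}-1=\frac{\Delta\,\Pi_m}{1+\ell\,\Pi_m},\qquad\int\vartheta^2\,\mathrm d\nu_\ell=\Delta^2\Psi(a).$$
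The function $\vartheta$ is bounded and invariant under symmetries of the cycle. Symmetrized products $\prod_iN_{\tau_i}(T_i)$ lie in $\mathcal A$. So Lemma 4.2 lets us approximate $\vartheta$ in $L^2(\nu_\ell)$ by $\phi\in\mathcal A$.

Let $I_k$ be the coefficient of $y^k$ in
$$e^{-y\int\phi\,\mathrm d\nu_\ell}\prod_X(1+y\phi(X)),$$
where $X$ runs over the points of a Poisson process. By the Poisson product formula, under intensity $\nu_\ell$ the $I_k$ are orthogonal, with $\mathbb EI_k^2=(\int\phi^2\,\mathrm d\nu_\ell)^k/k!$. Under intensity $\nu_{\ell'}$ we have $\mathbb EI_k=(\int\phi\vartheta\,\mathrm d\nu_\ell)^k/k!$.

Each $I_k$ is a polynomial in the sums $\sum_X\phi(X)^i$. On cycles with hanging trees, $\phi^i$ agrees with an element of $\mathcal A$, by gluing. Lemma 4.1 therefore transfers $\sum_{k\le K}I_k$ to a polynomial of bounded degree in $Y$. Letting $K\to\infty$,
$$\liminf_n\mathsf{Adv}_{\le D}^2\ge\exp\Bigl(\int(2\phi\vartheta-\phi^2)\,\mathrm d\nu_\ell\Bigr).$$
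Now let $\phi\to\vartheta$.

**Step 3: Boundedness for $d_1<d<d_2$.** By Proposition 2.4, compactness and lower semicontinuity, $h(\kappa;a_c,d)\le1$ for some $\kappa\in[1,2]$. By (2.3) and Theorem 1.2, $\kappa\in(1,2)$.

Let $1\le a<a_c$, so that $h(\kappa;a,d)<1$ by (2.4). Let $\widetilde{\mathbb E}$ denote expectation after tilting each tree by $W^\kappa/\mathbb EW^\kappa$. With $c_1=\min\{\kappa-1,2-\kappa\}$,
$$d^m\,\mathbb E\frac{\Pi_m^2}{1+\ell\,\Pi_m}\le d^m\,\mathbb E\min\{\Pi_m,\Pi_m^2\}\le\widetilde{\mathbb E}e^{-c_1|\log\Pi_m|}.$$
Under the tilt, the subtrees at the children of each root form a Poisson process of intensity $d(1+W)^\kappa\mu_0$. So $\log\Pi_m$ is a constant plus a sum of $N$ i.i.d. jumps, where $N$ is Poisson with mean at least $dm$. Each jump is at least $c_2=\log(1+e^{-a_c}/d)$.

The partial sums of the jumps visit a half-open interval of length $c_2$ at most once. Hence $\log\Pi_m$ lies in any such interval with probability at most $\max_k\Pr(N=k)=O(m^{-1/2})$. Summing over intervals, the $m$th term of $\Psi(a)$ is $O(m^{-3/2})$, uniformly in $a$.

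**Step 4: Divergence in the other regimes.** The function $y^2/(1+\ell y)$ is convex, so replacing $L$ by $L_T$ decreases each term of $\Psi(a)$. Let $a\uparrow a_c$ and then $T\to\infty$. Fatou's lemma gives $\liminf_{a\uparrow a_c}\Psi(a)\ge\Psi(a_c)$. It remains to show $\Psi(a_c)=\infty$, so we work at $a=a_c$.

We use Spitzer's criterion [Spi56, Theorem 4.1]: a random walk $S_m$ that is almost surely unbounded above satisfies $\sum_m\Pr(S_m>0)/m=\infty$. It applies whenever the step is nonconstant with mean in $[0,\infty]$.

If $d\ge d_2$, then $L_t$ is bounded in $L^2$, and $h\ge1=h(2)$ on $[1,2]$. Hence $h'(2-)=d\,\mathbb E[W^2\log W]\le0$. Under the tilt by $dW^2$, the walk $\log\Pi_m$ thus has nonpositive drift, and
$$\Psi(a_c)\ge\frac1{1+\ell}\sum_{m\ge3}\frac{\widetilde{\Pr}(\log\Pi_m<0)}{2m}=\infty.$$

If $d\le d_1$, then $a_c=1$. Here (2.1) gives $\mathbb EL=e^{\mathbb EL-1}$, so $\mathbb EL=1$. The same argument applies with the tilt $dW$ and the event $\{\log\Pi_m>0\}$, provided $h'(1-)=d\,\mathbb E[W\log W]\ge0$.

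Suppose instead that $h'(1-)<0$. By (2.5), $1-he^{1-h}=1-eF$ to the left of $1$. So the holomorphic function $1-eF$ has a double zero at $1$, as does $1-ue^{1-u}$. Both have holomorphic square roots with simple zeros. Inverting the latter extends $h$ holomorphically through $1$. By Landau's theorem, $h$ is finite slightly to the right of $1$, and there $h<1$. By Proposition 2.4 this contradicts $a_c=1$. ∎

## References

- [Big77] J. D. Biggins. Martingale convergence in the branching random walk. *J. Appl. Probab.*, 1977.
- [CGGV25] A. Carpentier, S. M. Giancola, C. Giraud, N. Verzelen. Low-degree lower bounds via almost orthonormal bases. Preprint, 2025.
- [DMW25] A. Dhawan, C. Mao, A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025.
- [FJSW26] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
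- [GP19] C. Goldschmidt, M. Przykucki. Parking on a random tree. arXiv:1610.08786.
- [HWX18] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.
- [Li26] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- [Mon15] A. Montanari. Finding one community in a sparse graph. arXiv:1502.05680.
- [RSWY23] C. Rush, F. Skerman, A. S. Wein, D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.
- [SGSW26] A. Skeja, D. Gutiérrez Espinoza, F. Skerman, A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
- [Spi56] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.
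- [SW25] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- [Wid41] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

## A Proof of Technical Lemmas

### A.1 Proof of Lemma 2.2

We show $\mathbb E\varphi(L_t)\le\mathbb E\varphi(L_t')$, where $L_t'$ has parameters $(a',d')$, in two cases:

- (a) $\varphi$ is convex, $a\le a'$ and $d\ge d'$;
- (b) $\varphi''$ is nonincreasing, $a^2/d=a'^2/d'$ and $d\le d'$.

Here $\varphi\in C^2(0,\infty)$, and its derivatives grow at most polynomially at infinity. The function $y^\kappa$ belongs to both classes.

We induct on $t$; the case $t=0$ is trivial. Let $\nu=d\cdot\mathrm{Law}(W_t)$, define $\nu'$ likewise, and put $\nu_s=(1-s)\nu+s\nu'$. Let $X_s=e^{-\int w\,\mathrm d\nu_s}\prod_w(1+w)$, with the product over a Poisson process of intensity $\nu_s$. Then $X_0\sim L_{t+1}$ and $X_1\sim L_{t+1}'$. The $X_s$ are bounded below and have all moments, so we may differentiate:
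$$\frac{\mathrm d}{\mathrm ds}\mathbb E\varphi(X_s)=\mathbb E\int R_{X_s}\,\mathrm d(\nu'-\nu),\qquad R_y(w):=\varphi(y+yw)-\varphi(y)-yw\varphi'(y).$$
It therefore suffices to prove, for each $y>0$, that
$$d\,\mathbb ER_y(aL_t/d)\le d'\,\mathbb ER_y(a'L_t/d')\le d'\,\mathbb ER_y(a'L_t'/d').$$
The second inequality is the induction hypothesis, since $R_y$ lies in the same class as $\varphi$.

The first holds pointwise. In case (a), this is because $R_y(w)/w$ is nonnegative and nondecreasing. In case (b), it follows from $a'/d'\le a/d$ and
$$d\,R_y(ax/d)=\frac{a^2}dx^2y^2\int_0^1(1-s)\,\varphi''(y+sxya/d)\,\mathrm ds.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $\sigma$ be a rooted tree whose vertices are distinct elements of $[n]$, colored so that parents of red vertices are red. Put $\pi_j=a_n/n$ if $j$ is red, and $\pi_j=d_n/n$ if $j$ is blue. Let $T$ be a marked, colored random tree with the same root color as $\sigma$. Define recursively
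$$Z_\sigma(T):=\prod_j\Bigl(\sum_xZ_{\sigma_j}(T_x)-\pi_j\mathbf 1\{\sigma_j\text{ is a single vertex}\}\Bigr).$$
Here $j$ runs over the children of the root of $\sigma$, with subtrees $\sigma_j$. The index $x$ runs over the children of the root of $T$ that have mark $j$ and the color of $j$, with subtrees $T_x$.

By induction, each bracket is a centered compound Poisson sum. Brackets with different pairs (mark, color) are independent. Two brackets with the same pair have covariance $\pi_j\mathbb E[Z_{\sigma_j}Z_{\sigma_j'}]$. Hence
$$\mathbb E[Z_\sigma Z_{\sigma'}]=\mathbf 1\{\sigma=\sigma'\}\prod_{j\text{ non-root}}\pi_j.\tag{A.1}$$

For an uncolored tree $\tau$, define $X_\tau$ by the same recursion, ignoring colors and taking every $\pi_j=d_n/n$. This is a function of the uncolored marked tree. We claim that
$$X_\tau=\sum_\sigma(a_n/n)^{|\tau|-|\sigma|}Z_\sigma,\tag{A.2}$$
summed over colored rooted subtrees $\sigma\subseteq\tau$ to which $\tau\setminus\sigma$ attaches only at red vertices.

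If the root is blue, this is the definition. If it is red, split the sum in the $j$th bracket of $X_\tau$ by color. The blue part, together with the centering term, is the bracket of $Z$ for $\tau_j$ colored entirely blue. Expand the red part by induction and center it. This gives the red brackets of $Z$ with the stated coefficients, plus the constant $(a_n/n)^{|\tau_j|+1}$. That constant corresponds to omitting the branch at $j$ from $\sigma$. Multiplying over $j$ proves (A.2).

For forests hanging from $R$, define $X_\tau$ and $Z_\sigma$ as products over the roots. Let $\theta^0$ equal $\theta$ on $V(\beta)\setminus R$ and zero elsewhere. Set
$$\Phi:=\sum_\tau G(\beta\cup\tau,\theta^0)\,X_\tau,$$
summed over forests hanging from $R$ whose other vertices lie outside $V(\beta)$. Only $|\tau|\le D$ contributes, so $\Phi$ depends on the first $D$ generations.

Given $\theta'$, colored forests $\sigma$ correspond bijectively to states $s\in\mathcal T(\theta')$, with red meaning a nonzero label. Under this correspondence,
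$$\omega(s)=\omega(\beta,\theta')\prod_j\pi_j.$$
By (A.2), the coefficient of $Z_\sigma$ in $\Phi$ is $\sum_\tau(a_n/n)^{|\tau|-|\sigma|}G(\beta\cup\tau,\theta^0)$, where $\tau\setminus\sigma$ hangs from the red vertices of $\sigma$. This equals $G(s)$, because a forest extension of $s$ splits uniquely into trees hanging from those red vertices and trees hanging from $V(\beta)\setminus R$. Both identities now follow from (A.1). ∎

### A.3 Proof of Lemma 4.2

Functions of finitely many generations are dense. We show by induction on $t$ that square-integrable functions of the first $t$ generations lie in the closed span of the $N_\tau$. For $t=0$ these are the constants.

A tree of depth $t+1$ is determined by the numbers $M_S$ of children of the root whose depth-$t$ subtree is $S$. Functions of finitely many $M_S$ are dense among functions of this tree. Under each of $\mu_0$ and $\mu_1$ the $M_S$ are independent Poisson variables, so they have exponential moments under $\mu_0+\mu_1$. Polynomials in them are therefore dense.

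These polynomials are spanned by the sums $\sum\prod_{i\le k}u_i(T_{x_i})$ over distinct children $x_1,\dots,x_k$, where the $u_i$ are indicators of depth-$t$ trees. For arbitrary $u_i$, the Poisson moment formula and Cauchy–Schwarz bound the $L^2(\mu_0+\mu_1)$ norm of such a sum by $C(k,a,d)\prod_i\|u_i\|_{L^2(\mu_0+\mu_1)}$. By multilinearity and the induction hypothesis, we may replace each $u_i$ by a combination of tree counts, with arbitrarily small error. The sum is then itself a combination of tree counts. ∎
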